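# Short recurrences and the polynomial Krylov rate for Sylvester matrix equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse-free Sylvester solvers of Ballew, Trogdon and Wilber use short recurrences but converge more slowly than a polynomial Krylov method. We show that this loss is avoidable when the coefficient matrices are diagonalizable with spectra in two disjoint real intervals. A constant-coefficient recurrence on four matrices, with one product by each coefficient matrix per step and no inner products, attains the worst-case Krylov rate for right-hand sides of any rank. For Hermitian coefficients, its worst-case step count exceeds that of the best polynomial method by at most one. We then prove two lower bounds for stationary iterations with this cost per step. On intervals of equal length, no real recurrence on three matrices attains the Krylov rate. On a mirror-image pair of ellipses with real foci, other than segments and discs, recurrences of every length stay bounded away from it.

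## 1. Introduction

We consider the Sylvester matrix equation
$$XA-BX=C,\qquad X,C\in\mathbb C^{m\times n},\quad A\in\mathbb C^{n\times n},\quad B\in\mathbb C^{m\times m},\tag{1}$$
when $A$ and $B$ can be applied but are too costly to invert. Ballew, Trogdon and Wilber [3] give two solvers for this setting, both built on three-term recurrences. Method 1 expands the sign function of a block matrix, and Method 2 expands the inverse of the Sylvester operator. If $\sigma(A)\subset[\beta,1]$ and $\sigma(B)\subset[-1,-\beta]$, the convergence rates of Method 1, Method 2 and a polynomial Krylov method [16] are, respectively,
$$\sqrt{\frac{1-\beta}{1+\beta}},\qquad \frac{1-\sqrt\beta}{1+\sqrt\beta},\qquad \frac{\sqrt{1+\beta}-\sqrt{2\beta}}{\sqrt{1+\beta}+\sqrt{2\beta}}.\tag{2}$$
For $\beta=0.1$ these are about $0.90$, $0.52$ and $0.40$. As $\beta\to0$, the second rate requires $\sqrt2$ times as many steps as the third. In exchange, the Krylov method needs a low-rank $C$ and a growing basis. The difference in rates is traced in [3, Section 7] to univariate versus bivariate approximation, and closing it is left as future work.

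Here, we close it with a recurrence that we call Method 3. Suppose that $A$ and $B$ are Hermitian, with spectra in two intervals at distance $\delta>0$, the longer of which has length $\ell$. Set
$$\varrho=\frac{\sqrt{\delta+\ell}+\sqrt\delta}{\sqrt{\delta+\ell}-\sqrt\delta},\qquad E_k=\frac{\ell\,\varrho^{-k}}{2\delta(\delta+\ell)}.\tag{3}$$
Let $X_*$ solve (1). After $k\ge1$ products with $A$ and $k$ with $B$, Method 3 satisfies
$$\|X_k-X_*\|_F\le\sqrt\varrho\,E_k\|C\|_F.\tag{4}$$
No polynomial method can guarantee an error below $E_k\|C\|_F$ with these products, so (4) is within half a step of the optimum. In the setting of (2), $\varrho^{-1}$ is exactly the third rate. The rate is unchanged for diagonalizable $A$ and $B$.

We also determine limits on such recurrences. Consider stationary iterations that use one product with $A$ and one with $B$ per step, and call the number of matrices updated from step to step the *order*.

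- On intervals of equal length, order two cannot improve on the rate of Method 2, and order three with real coefficients cannot reach the Krylov rate. Method 3 has order four (Theorem 4.1).
- On discs of equal radius, order two reaches the Krylov rate (Theorem 5.1).
- On the ellipses between these two cases, the Krylov rate cannot be reached or even approached, whatever the order (Theorem 5.2).

### 1.1. An approach based on splitting the solution

After shifting and scaling, solving (1) amounts to dividing by $s+x+y$, where $s=\delta/\ell$ and $x,y\in[0,1]$. Method 2 treats $x+y$ as one variable, which can range over an interval of length two. We instead write the solution as a sum of two matrices, and update one with $B$ and then the other with $A$. The resulting sweep is
$$G(x,y)=\begin{pmatrix}1-x&-\tau x\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-y&1-y\end{pmatrix},\qquad \tau=\frac1{1+s}.$$
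This choice of $\tau$ gives $\det\big((1+s)I-G\big)=s(s+x+y)$, and the resolvent of $G$ at $1+s$ contains the solution. Both factors are positive semidefinite contractions in a common inner product. The eigenvalues of $G$ therefore lie in $[0,1]$, an interval of length one at the same distance $s$ from the pole.

### 1.2. Related work

The Krylov rate in (2) is due to Simoncini and Druskin [16]; see [5] for more general bounds. For low-rank $C$, the storage of Krylov methods can be reduced by a second Lanczos pass [11], by restarting [12], or by compressing the basis [6]. The last of these essentially preserves the Lanczos error, with storage that depends logarithmically on the tolerance and the condition number. Low-rank short recurrences with truncation are developed in [15]. To our knowledge, no earlier iteration attains the Krylov rate for arbitrary $C$ with a fixed number of stored matrices and one product by each coefficient matrix per step.

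Several of our ingredients are classical. The determinant above is a form of the identity $(s+x)(s+y)-xy=s(s+x+y)$ behind Smith's method [17], which uses linear solves. Chebyshev acceleration of two-block sweeps goes back to Golub and Varga [8]. Our polynomials are weighted analogues of Chebyshev's best approximations to $1/t$, whose three-term recurrence appears in [10]. Proposition 2.1 is a standard alternation argument, as in [9]. Lower bounds for general randomized matrix-vector algorithms, sharp up to a constant factor, are given in [7].

Conformal mapping was applied to stationary iterations in one variable by Niethammer and Varga [14]; see [18] for a control-theoretic account. In the disc case, our interpolation problem is an instance of the Schwarz lemma for the tetrablock of Abouhajar, White and Young [1].

### 1.3. Organization

Section 2 defines the classes of methods under study. Section 3 presents Method 3 and proves (4). Section 4 treats the order of the recurrence, and Section 5 treats complex eigenvalues. Section 6 discusses what remains open. All results are in exact arithmetic.

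## 2. Polynomial methods and stationary iterations

### 2.1. Normalization

Let $\sigma(B)\subset[\beta_1,\gamma_1]$ and $\sigma(A)\subset[\beta_2,\gamma_2]$. Put $\delta=\beta_2-\gamma_1>0$, $\ell=\max_j(\gamma_j-\beta_j)>0$ and $s=\delta/\ell$. With
$$\mathcal AY=\frac1\ell Y(A-\beta_2I),\qquad \mathcal BY=\frac1\ell(\gamma_1I-B)Y,\qquad F=\frac1\ell C,$$
equation (1) becomes
$$(s+\mathcal A+\mathcal B)X=F,\tag{5}$$
where $\mathcal A$ and $\mathcal B$ have spectra in $[0,1]$. We write $q=\varrho^{-1}$, so that
$$(1+q)^2=4q(1+s),\qquad (1-q)^2=4qs.\tag{6}$$

### 2.2. Polynomial methods

We call a method *polynomial* if, whenever $C$ has rank one, its output after $k$ products with each coefficient matrix lies in
$$\mathcal K_k=\operatorname{span}\{B^jCA^i:0\le i,j\le k\}.$$
The coefficients may depend on the data in any way, and storage is unrestricted. This class contains Methods 1 and 2, conjugate gradients applied to (5), and polynomial Krylov projection methods. By the *Krylov rate* we mean the best worst-case rate of approximation from $\mathcal K_k$ for normal $A$ and $B$ with spectra in the given sets.

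**Proposition 2.1.** *For every $k\ge0$ there are real diagonal $A,B$ with spectra in the given intervals, and a rank-one $C$, such that $\|Y-X_*\|_F\ge E_k\|C\|_F$ for all $Y\in\mathcal K_k$.*

*Proof.* By symmetry, assume that $\ell=\gamma_2-\beta_2$. By Chebyshev's formula [2, 10], the best uniform approximation $p$ of degree at most $k$ to $1/t$ on $[\delta,\delta+\ell]$ has error $E_k$. The error takes the values $\pm E_k$ alternately at points $t_0<\dots<t_{k+1}$.

Put $\nu_i=\prod_{j\ne i}|t_i-t_j|^{-1}$. For every polynomial $g$ of degree at most $k$, the divided difference of order $k+1$ vanishes, so $\sum_i(-1)^i\nu_ig(t_i)=0$. Take $m=1$, $B=\gamma_1$, $A=\operatorname{diag}(\gamma_1+t_i)$ and $C=(\sqrt{\nu_i})_i$. Each $Y\in\mathcal K_k$ has entries $\sqrt{\nu_i}\,g(t_i)$ for such a $g$. By the orthogonality just noted,
$$\|Y-X_*\|_F^2=E_k^2\sum_i\nu_i+\sum_i\nu_i|g(t_i)-p(t_i)|^2\ge E_k^2\|C\|_F^2.\qquad\square$$

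### 2.3. Stationary iterations

For $0\le b\le\frac12$, let $\Omega_b$ be the closed filled ellipse with major axis $[0,1]$ and semi-minor axis $b$. Thus $\Omega_0=[0,1]$, and $\Omega_{1/2}$ is a disc. The function
$$\Psi(z)=\frac12+\frac{1+2b}4\,z+\frac{1-2b}{4z}$$
maps $|z|>1$ conformally onto the exterior of $\Omega_b$. Define $\varrho_b>1$ by $\Psi(-\varrho_b)=-s$. Then $\varrho_0=\varrho$ and $\varrho_{1/2}=1+2s$.

**Definition 2.2.** A *stationary iteration of order $N$* has a state consisting of $N$ matrices. Each step applies $\mathcal A$ once and $\mathcal B$ once, in a fixed order, to linear combinations of $F$, the state, and any product already formed in that step. The new state consists of linear combinations of all these matrices. The approximate solution is a linear combination of the state and $F$. All coefficients are scalars that depend only on $s$ and $b$.

Suppose that $\mathcal A$ is applied first; the other case is symmetric. On the scalar problem $\mathcal A=x$, $\mathcal B=y$, the iteration matrix has the form
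$$M(x,y)=M_0+x\,m_1n_1^T+y\,m_2n_2^T+\gamma xy\,m_2n_1^T$$
for fixed vectors $m_j,n_j$ and a scalar $\gamma$. The *rate* $R$ of the iteration on $\Omega_b$ is the largest spectral radius of $M(x,y)$ over $x,y\in\Omega_b$. We consider only iterations that solve the problem: $R<1$, and the approximations tend to $F/(s+x+y)$ for all $x,y\in\Omega_b$.

The polynomial $\chi(w;x,y)=\det(I-wM(x,y))$ has degree at most $N$ in $w$ and satisfies:

- **(P1)** $\chi$ is affine in $x$ and affine in $y$, and $\chi(0;x,y)=1$.
- **(P2)** $\chi(1;x,y)$ is a constant multiple of $s+x+y$.
- **(P3)** $\chi(w;x,y)\ne0$ for $x,y\in\Omega_b$ and $|w|<1/R$.

Property (P1) holds because, with either variable fixed, the other enters $M$ through a matrix of rank at most one. By Cramer's rule, $1/(s+x+y)$ equals a polynomial divided by $\chi(1;x,y)$. Hence $s+x+y$ divides $\chi(1;x,y)$, and (P1) forces the quotient to be constant. Property (P3) follows from the definition of $R$.

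**Lemma 2.3.** *Let $R<1$, and let $f=f_0(w)+f_1(w)x+f_2(w)y+f_3(w)xy$ be analytic in $|w|<1/R$ and satisfy (P1)–(P3). Then $R\ge\varrho_b^{-1}$. If equality holds, then*
$$f_1=f_2=-f_0/\eta,\qquad \eta(w)=\Psi(-\varrho_b/w).$$

*Proof.* Since $0\in\Omega_b$, the function $f_0$ has no zeros. Setting $y=0$ shows that the meromorphic function $-f_0/f_1$ omits $\Omega_b$. It equals $\infty$ at $w=0$ and $-s$ at $w=1$. Thus $\phi=1/\Psi^{-1}(-f_0/f_1)$ maps $|w|<1/R$ analytically into the unit disc, with $\phi(0)=0$ and $\phi(1)=-\varrho_b^{-1}$. The Schwarz lemma gives $\varrho_b^{-1}\le R$, and equality forces $\phi(w)=-w/\varrho_b$. The same argument applies to $f_2$. $\square$

## 3. Method 3: splitting the solution

In this section, $\mathcal A$ and $\mathcal B$ are linear operators on a finite-dimensional inner product space. They need not commute.

### 3.1. An equivalent problem

Let $\tau=1/(1+s)$. On pairs $W=(Y,Z)$, define
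$$\mathcal G_B(Y,Z)=\big(Y,\ Z-\mathcal B(Y+Z)\big),\qquad \mathcal G_A(Y,Z)=\big(Y-\mathcal A(Y+\tau Z),\ Z\big),$$
and $\mathcal G=\mathcal G_A\mathcal G_B$. We give pairs the inner product with norm
$$\|(Y,Z)\|_\tau^2=(1-\tau)\|Y\|^2+\tau\|Y+Z\|^2=\|Y+\tau Z\|^2+\tau(1-\tau)\|Z\|^2.\tag{7}$$
Both expressions equal $\|Y\|^2+2\tau\operatorname{Re}\langle Y,Z\rangle+\tau\|Z\|^2$. In particular,
$$\|(F,0)\|_\tau=\|F\|,\qquad \|Y+Z\|\le\sqrt{1+s}\,\|(Y,Z)\|_\tau.\tag{8}$$

**Lemma 3.1.** *In the norm (7), $\mathcal G_B$ is unitarily equivalent to $I\oplus(I-\mathcal B)$, and $\mathcal G_A$ to $(I-\mathcal A)\oplus I$. If $X_*$ solves (5), there is a pair $W_*=(Y_*,Z_*)$ with*
$$Y_*+Z_*=X_*,\qquad (1+s-\mathcal G)W_*=(F,0).$$

*Proof.* The map $\mathcal G_B$ fixes $Y$ and multiplies $Y+Z$ by $I-\mathcal B$. The map $\mathcal G_A$ fixes $Z$ and multiplies $Y+\tau Z$ by $I-\mathcal A$. The first claim now follows from the two forms of (7).

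Take $Z_*=-\mathcal BX_*/s$ and $Y_*=X_*-Z_*$. Then $\mathcal G_BW_*=(Y_*,(1+s)Z_*)$, so $\mathcal GW_*=(Y_*-\mathcal AX_*,(1+s)Z_*)$. Therefore
$$(1+s-\mathcal G)W_*=(sY_*+\mathcal AX_*,0)=(F,0).\qquad\square$$

The operator $\mathcal G$ is generally not normal. The following estimate avoids any dependence on its eigenvectors.

**Lemma 3.2.** *Let $\mathcal A,\mathcal B$ be self-adjoint with spectra in $[0,1]$. Then $\sigma(\mathcal G)\subset[0,1]$, and every rational function $g$ without poles in $[0,1]$ satisfies*
$$\|\mathcal Gg(\mathcal G)\|_\tau\le\max_{0\le u\le1}|u\,g(u^2)|.$$

*Proof.* By Lemma 3.1, $\mathcal G_A$ and $\mathcal G_B$ are positive semidefinite contractions. Put $K=\mathcal G_A^{1/2}\mathcal G_B^{1/2}$. Then $\sigma(\mathcal G)=\sigma(KK^*)\subset[0,1]$ and $\mathcal G\,\mathcal G_A^{1/2}=\mathcal G_A^{1/2}KK^*$. Hence
$$g(\mathcal G)\mathcal G=\mathcal G_A^{1/2}\,g(KK^*)K\,\mathcal G_B^{1/2}.$$
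The outer factors are contractions, and a singular value decomposition of $K$ bounds the middle factor as claimed. $\square$

Method 3 is a second-order Richardson iteration for $W_*$, with starting values chosen to suit Lemma 3.2.

> **Algorithm 1 (Method 3).**
>
> **Input:** $\mathcal A,\mathcal B,F$ and $s$.
>
> 1. Set $q=(\sqrt{1+s}-\sqrt s)^2$, $\ \omega=1/\big((1+q)s(1+s)\big)$ and $D=(F,0)$.
> 2. Compute $\mathcal GD$. Set $W_0=\tau D+q\omega\,\mathcal GD$ and $W_1=\tau D+\omega\,\mathcal GD$.
> 3. For $k=1,2,\dots$, set
> $$W_{k+1}=4q(\mathcal GW_k+D)-2qW_k-q^2W_{k-1}.$$
>
> **Output:** $X_k=Y_k+Z_k$, where $W_k=(Y_k,Z_k)$.

### 3.2. Convergence and stopping criteria

**Theorem 3.3.** *Let $\mathcal A,\mathcal B$ be self-adjoint with spectra in $[0,1]$, and let $s>0$. For every $k\ge1$, Algorithm 1 satisfies*
$$\|X_k-X_*\|\le\frac{\varrho^{1/2-k}}{2s(1+s)}\|F\|.$$

*Proof.* Write $W_k=p_k(\mathcal G)D$, where the polynomials $p_k$ are generated by the algorithm. Then
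$$W_*-W_k=e_k(\mathcal G)D,\qquad e_k(\xi)=\frac1{1+s-\xi}-p_k(\xi).$$
By (6), $1-2q(2\xi-1)+q^2=4q(1+s-\xi)$. It follows that
$$e_{k+1}=2q(2\xi-1)e_k-q^2e_{k-1}.\tag{9}$$

Let $T_j$ be the Chebyshev polynomials, with $T_{-j}=T_j$. Put
$$u_0=\sqrt{1+s}=\tfrac12(q^{1/2}+q^{-1/2}),\qquad n_k=T_{2k+1}-2qT_{2k-1}+q^2T_{2k-3}.$$
Using $T_j(u_0)=\frac12(q^{j/2}+q^{-j/2})$ and (6), we find
$$n_k(u_0)=\tfrac12q^{-k-1/2}(1-q^2)^2=8s(1+s)q^{3/2-k}.\tag{10}$$
Since $n_k$ is odd, the formula
$$t_k(u^2)=\frac{u\,n_k(u)}{u_0\,n_k(u_0)}$$
defines a polynomial with $t_k(0)=0$ and $t_k(1+s)=1$.

We claim that $e_k(\xi)=t_k(\xi)/(1+s-\xi)$. The identity $T_{j+2}+T_{j-2}=2T_2T_j$ and (10) show that $t_k$ also satisfies (9), so it suffices to check $k=0,1$. The polynomials $t_0$ and $t_1$ are quadratic. By (10) and $2u_0q^{1/2}=1+q$, their leading coefficients are $q\omega$ and $\omega$. Hence $(1-t_k(\xi))/(1+s-\xi)$ equals $\tau+q\omega\xi$ for $k=0$ and $\tau+\omega\xi$ for $k=1$. These are $p_0$ and $p_1$, which proves the claim.

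For $u=\cos\varphi$,
$$n_k(u)=\operatorname{Re}\big[e^{i(2k+1)\varphi}(1-qe^{-2i\varphi})^2\big],\qquad |1-qe^{-2i\varphi}|^2=4q(1+s-u^2).$$
Consequently, for $0<u\le1$,
$$\frac{|e_k(u^2)|}{u}\le\frac{4q}{u_0n_k(u_0)}=\frac{q^{k-1/2}}{2s(1+s)u_0}.$$
Apply Lemma 3.2 with $g(\xi)=e_k(\xi)/\xi$, and then use (8). $\square$

**Corollary 3.4.** *Let $A$ and $B$ be Hermitian with spectra in the intervals of Section 2.1. Then (4) holds for every $C$. If some polynomial method guarantees an error of at most $\epsilon\|C\|_F$ on all such problems with $k$ products by each coefficient matrix, then Method 3 does so with $k+1$.*

*If $A$ and $B$ are only diagonalizable, with spectra in these intervals and eigenvector matrices $V_A,V_B$, then (4) holds with the extra factor $\kappa_2(V_A)\kappa_2(V_B)$.*

*Proof.* Theorem 3.3 in the Frobenius inner product is (4). By Proposition 2.1, the assumed guarantee requires $\epsilon\ge E_k$, and $\sqrt\varrho\,E_{k+1}<E_k$. In the diagonalizable case, $\mathcal A$ and $\mathcal B$ are self-adjoint for the norm $\|V_B^{-1}YV_A\|_F$. Apply the theorem in that norm and compare it with the Frobenius norm. $\square$

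In the Hermitian case, (4) is an explicit stopping rule that does not depend on $m$ or $n$. Any $k\ge1$ with $k\ge\frac12+\log_\varrho(E_0/\epsilon)$ gives an error of at most $\epsilon\|C\|_F$.

**Remark 3.5.** Since commutativity is not used, Theorem 3.3 applies to any sum of two positive definite operators after shifting and scaling. One example is $A_1XB_1+A_2XB_2=C$ with Hermitian positive definite coefficients.

### 3.3. Complexity and storage

Computing $X_k$ takes $k$ applications of $\mathcal G$. Each consists of one right multiplication by $A$, one left multiplication by $B$ and $O(mn)$ further operations, as does a step of the uncompressed form of Method 2. Apart from $C$ and workspace for one sweep, only the four matrices in $W_k$ and $W_{k-1}$ are stored.

Method 3 is thus a real stationary iteration of order four. The eigenvalues of its iteration matrix solve $z^2-2q(2\xi-1)z+q^2=0$ with $\xi\in[0,1]$. They all have modulus $q$, so its rate on $\Omega_0$ is exactly $\varrho^{-1}$.

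## 4. The length of the recurrence

We now take $b=0$, which corresponds to two intervals of equal length.

**Theorem 4.1.** *Let $s>0$, and consider stationary iterations on $\Omega_0$.*

1. *Every iteration of order at most two has*
$$R\ge\frac{\sqrt{s+2}-\sqrt s}{\sqrt{s+2}+\sqrt s},$$
*which is the rate of Method 2.*
2. *There is a number $R_3(s)>\varrho^{-1}$ such that every iteration of order at most three with real coefficients has $R\ge R_3(s)$.*

*Hence four is the least order of a real stationary iteration that attains the Krylov rate.*

*Proof.* For order at most two, $\chi(1;x,y)=(1-z_1)(1-z_2)$ with $|z_j|\le R$. By (P2),
$$\frac{s+2}s=\left|\frac{\chi(1;1,1)}{\chi(1;0,0)}\right|\le\left(\frac{1+R}{1-R}\right)^2.$$
This proves the first claim.

Suppose that the second claim fails. By Lemma 2.3, there are real iterations of order at most three whose rates tend to $q$. Their polynomials $\chi$ have bounded coefficients, because all eigenvalues at the four corners of $[0,1]^2$ lie in the unit disc. By Hurwitz's theorem, a subsequential limit $\chi$ satisfies (P1)–(P3) with $R=q$. It is real and has degree at most three in $w$.

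Write $\chi_{ij}(w)=\chi(w;i,j)$, and use the variable $\zeta=(1+qw)/(1-qw)$, which ranges over the right half-plane. Lemma 2.3, with $\eta=-(1-qw)^2/(4qw)$, gives
$$\chi_{10}=\chi_{01}=\zeta^2\chi_{00}.$$
In particular, $(1+qw)^2$ divides $\chi_{10}$. Therefore
$$H(\zeta):=\frac{\chi_{11}}{\chi_{10}}=\frac{P(\zeta)}{\zeta^2L(\zeta)},\tag{11}$$
where $P$ and $L$ are real polynomials, $\deg P\le3$, $\deg L\le1$, and $L$ has no zero in $\operatorname{Re}\zeta>0$. By (P1) and (P2),
$$H(1)=1,\qquad H(\zeta_0)=\frac{s+2}{s+1}>1,\qquad \zeta_0=\frac{1+q}{1-q}>1.\tag{12}$$
By (P3), $H$ has no zero on $(0,\infty)$, so it is positive there. Substituting $x=a/(1+a)$ and $y=a'/(1+a')$ in (P3) gives
$$a+a'+aa'H(\zeta)\ne-\zeta^{-2}\qquad\text{for } a,a'\ge0,\ \operatorname{Re}\zeta>0.\tag{13}$$

We claim that $\operatorname{Im}H(it)\le0$ for $t>0$. The poles of $H$ are real, so $H$ is continuous at $it$. Suppose that $\operatorname{Im}H(it)>0$, and put $\zeta=\varepsilon+it$ with $\varepsilon>0$ small. Define
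$$\Pi=\frac{\operatorname{Im}(-\zeta^{-2})}{\operatorname{Im}H(\zeta)}>0,\qquad S=\operatorname{Re}(-\zeta^{-2})-\Pi\operatorname{Re}H(\zeta),$$
so that $S+\Pi H(\zeta)=-\zeta^{-2}$. As $\varepsilon\to0$, we have $\Pi\to0$ and $S\to t^{-2}$. For small $\varepsilon$ there are therefore $a,a'>0$ with sum $S$ and product $\Pi$. This contradicts (13) and proves the claim.

By (11), $H$ has a real partial fraction expansion
$$H(\zeta)=d_{-1}\zeta+d_0+\frac{d_1}\zeta+\frac{d_2}{\zeta^2}+\frac{d_3}{\zeta^3}+\frac d{\zeta+\lambda},\qquad\lambda>0,$$
in which at most one of $d_{-1},d_3,d$ is nonzero. The claim reads
$$d_{-1}t-\frac{d_1}t+\frac{d_3}{t^3}-\frac{d\,t}{\lambda^2+t^2}\le0\qquad(t>0).$$
Letting $t\to0$ gives $d_3\le0$, while positivity of $H$ near $0^+$ gives $d_3\ge0$. So $d_3=0$, and the same two limits now give $d_1\ge0$ and $d_2\ge0$.

Letting $t\to\infty$ gives $d_{-1}\le0$. If $d\ne0$, then $d_{-1}=0$, and this limit gives $d_1+d\ge0$. The last inequality also holds if $d=0$. For $\zeta>0$ we conclude that
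$$H'(\zeta)=d_{-1}-\frac{d_1}{\zeta^2}-\frac{2d_2}{\zeta^3}-\frac d{(\zeta+\lambda)^2}\le-\frac{d_1+d}{(\zeta+\lambda)^2}\le0.$$
This contradicts (12). $\square$

## 5. Complex eigenvalues

Suppose now that $\mathcal A$ and $\mathcal B$ have spectra in $\Omega_b$ with $b>0$. Equivalently, $\sigma(A)$ and $\sigma(B)$ lie in the mirror-image ellipses $\beta_2+\ell\Omega_b$ and $\gamma_1-\ell\Omega_b$. In one variable, ellipses cause no new difficulty: a recurrence of order two attains the best polynomial rate [13, 14].

The Krylov rate here is $\varrho_b^{-1}$ (compare [5, 16]), and we recall why. Expand $1/(s+x+y)$ in products of Faber polynomials of $\Omega_b$, which are bounded by $2$ on $\Omega_b$. The coefficients are
$$c_{jk}=\frac1{(2\pi i)^2}\oint_{|z|=1}\oint_{|z'|=1}\frac{z^{-j-1}z'^{-k-1}}{s+\Psi(z)+\Psi(z')}\,dz'\,dz.$$
We have $\operatorname{Re}\Psi\ge0$ on the unit circle, and $\operatorname{Re}\Psi(z)>-s$ for $1\le|z|<\varrho_b$. Either contour can therefore be enlarged to any radius $r<\varrho_b$ while the other is kept fixed. This gives $c_{jk}=O(r^{-\max(j,k)})$, so truncation achieves the rate $\varrho_b^{-1}$. No faster rate is possible, by the Bernstein–Walsh theorem applied at $y=0$.

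### 5.1. Discs

For $b=\frac12$, the splitting of Section 3 again attains the Krylov rate, and normality is not needed.

**Theorem 5.1.** *Let $\|I-2\mathcal A\|\le1$ and $\|I-2\mathcal B\|\le1$. Form $\tau$, $\mathcal G$ and $D$ from the data $2s,2\mathcal A,2\mathcal B,2F$. The order-two iteration*
$$W_0=\tau D,\qquad W_{k+1}=\tau(\mathcal GW_k+D),\qquad X_k=Y_k+Z_k$$
*satisfies $\|X_k-X_*\|\le s^{-1}(1+2s)^{-k-1/2}\|F\|$. Its rate on $\Omega_{1/2}$ is $\varrho_{1/2}^{-1}$.*

*Proof.* Here $\tau=1/(1+2s)$. By Lemma 3.1, $\|\mathcal G\|_\tau\le1$, so $\|W_*\|_\tau\le\|D\|_\tau/(2s)=\|F\|/s$. Since $W_*-W_k=(\tau\mathcal G)^{k+1}W_*$, the error bound follows from (8). The rate is at most $\tau$, and Lemma 2.3 gives equality. $\square$

For comparison, the spectrum of $s+\mathcal A+\mathcal B$ can lie anywhere in the disc with center $1+s$ and radius one. The best worst-case rate of polynomials in that operator is $1/(1+s)$, which requires twice as many steps as $s\to0$.

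### 5.2. Ellipses

The segment and the disc are the only members of the family $\Omega_b$ on which a stationary iteration attains the Krylov rate.

**Theorem 5.2.** *Let $0<b<\frac12$ and $s>0$. There is a number $R_*(b,s)>\varrho_b^{-1}$ such that every stationary iteration on $\Omega_b$, of any order and with real or complex coefficients, has rate $R\ge R_*(b,s)$.*

The obstruction is a property of the inverted ellipse $V=\{1/x:x\in\Omega_b,\ x\ne0\}$. Put $\mu=1/(4b^2)>1$, so that $\Omega_b$ is given by $(\operatorname{Re}x)^2+\mu(\operatorname{Im}x)^2\le\operatorname{Re}x$. A nonzero point $\xi+it$ then lies in $V$ exactly when $t^2(\mu-\xi)\le\xi^2(\xi-1)$. Hence
$$V=\{\xi+it:\xi\ge h(t)\},\qquad t^2=\frac{h(t)^2\,(h(t)-1)}{\mu-h(t)},$$
where $h$ is even and increases on $[0,\infty)$ from $1$ toward $\mu$. Logarithmic differentiation gives
$$0<t\,h'(t)\le2(\mu-h(t))\qquad(t>0),\tag{14}$$
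so $t\,h'(t)\to0$ as $t\to\infty$.

**Lemma 5.3.** *For all sufficiently large $t_0$, the boundary point $a_0=h(t_0)+it_0$ has the following property. Every nonzero complex number equals $(v-a_0)(v'-a_0)$ for some $v,v'$ in the interior $V^\circ$ of $V$.*

*Proof.* Put $U=V^\circ-a_0$ and $\alpha=\arctan h'(t_0)$. Since $V^\circ$ contains the half-plane $\operatorname{Re}v>\mu$, the set $U$ contains all sufficiently large points on each ray of argument $\varphi$ with $|\varphi|<\pi/2$. By differentiability of $h$ at $t_0$, it contains all sufficiently small nonzero points on each ray with $|\varphi+\alpha|<\pi/2$. Products of a large point and a small point give every nonzero number with argument in $(-\pi-\alpha,\pi-\alpha)$.

It remains to represent a number $\theta$ of argument $-\pi-\alpha$. Fix a real $v\in(1,\mu)$, which lies in $V^\circ$. Then $v-a_0$ has argument $-\pi/2-\alpha_1$, where $\alpha_1=\arctan\big((h(t_0)-v)/t_0\big)$. Thus $\theta/(v-a_0)$ has argument $-\pi/2+\alpha_2$, where $\alpha_2=\alpha_1-\alpha$. By (14), $t_0\alpha_2\to\mu-v>0$ as $t_0\to\infty$. So, for large $t_0$,
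$$0<\alpha_2<\pi/2,\qquad 2t_0\tan\alpha_2>\mu-h(t_0).$$

The point $v'=a_0+\theta/(v-a_0)$ has imaginary part $t<t_0$ and real part $h(t_0)+(t_0-t)\tan\alpha_2$. If $t\ge-t_0$, this real part exceeds $h(t_0)\ge h(t)$. If $t<-t_0$, it exceeds $\mu$. In both cases $v'\in V^\circ$. $\square$

*Proof of Theorem 5.2.* Suppose that the theorem fails. By Lemma 2.3, there are iterations whose rates $R_n$ tend to $\varrho_b^{-1}$. With $\tilde x=x-\frac12$ and $\tilde y=y-\frac12$, write
$$\frac{\chi_n(w;x,y)}{\chi_n(w;\frac12,\frac12)}=1+c_1(w)\tilde x+c_2(w)\tilde y+c_3(w)\tilde x\tilde y,\qquad |w|<1/R_n.$$
This function has no zeros for $|\tilde x|,|\tilde y|\le b$. Setting $\tilde y=0$, $\tilde x=0$ and $\tilde x=\tilde y$ in turn gives $|c_1|,|c_2|\le b^{-1}$ and $|c_3|\le b^{-2}$. These bounds do not depend on the order. By the theorems of Montel and Hurwitz, a subsequence converges to a function $f$ that is analytic in $|w|<\varrho_b$ and satisfies (P1)–(P3) with $R=\varrho_b^{-1}$.

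We apply the equality case of Lemma 2.3. The variable $a=1/\eta(w)$ maps the disc $|w|<\varrho_b$ conformally onto $\mathbb C\setminus V$. With $v=1/x$ and $v'=1/y$,
$$\frac{f}{f_0\,xy}=(v-a)(v'-a)-\theta(a),\qquad \theta=a^2-f_3/f_0.$$
Thus $\theta$ is analytic on $\mathbb C\setminus V$, and (P3) gives
$$\theta(a)\ne(v-a)(v'-a)\qquad\text{for all } v,v'\in V.\tag{15}$$
By (P2), $f_3(1)=0$, so $\theta(-1/s)=s^{-2}\ne0$.

Let $\Gamma$ be an open arc of $\partial V$ on which Lemma 5.3 applies. Suppose that $a_n\to a_0\in\Gamma$ from outside $V$ and that $\theta(a_n)$ has a finite nonzero limit. Write the limit as $(v-a_0)(v'-a_0)$ with $v,v'\in V^\circ$. Then $a_n+\theta(a_n)/(v-a_n)$ tends to $v'$, so it eventually lies in $V$. This contradicts (15). Hence the only possible cluster values of $\theta$ on $\Gamma$ are $0$ and $\infty$.

A point of $\Gamma$ therefore has a small connected neighborhood $\mathcal N$, meeting $\partial V$ only in $\Gamma$, such that $\mathcal N\setminus V$ is connected and $|\theta|\ne1$ on it. One of $\theta$ and $1/\theta$ is then analytic and bounded on $\mathcal N\setminus V$ and tends to zero along $\Gamma\cap\mathcal N$. Extended by zero to $\mathcal N$, this function is continuous, and it is analytic off a smooth arc. By Morera's theorem it is analytic in $\mathcal N$, so it vanishes identically. This is impossible for $1/\theta$. For $\theta$, it would force $\theta\equiv0$ on the connected set $\mathbb C\setminus V$, contradicting $\theta(-1/s)\ne0$. $\square$

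## 6. Discussion and future work

For Hermitian coefficients with spectra in two disjoint intervals, Proposition 2.1 and Corollary 3.4 determine, to within one step, how far the methods of [3] can be improved among polynomial methods. Theorems 4.1 and 5.2 are narrower, since they concern constant coefficients and one product by each matrix per step. They do not exclude faster recurrences with varying coefficients, and we have not determined the optimal values of $R_3(s)$ or $R_*(b,s)$.

We have counted products with $m\times n$ matrices. When $C$ has low rank, Method 3 can be run in factored form, but we have not analyzed its intermediate ranks or the effect of compression. We therefore make no claim that it outperforms [6] in that setting.

Two extensions remain open. The first is to spectra that each occupy several intervals, where one would want a sweep whose spectrum retains the gaps, so that Akhiezer polynomials could replace Chebyshev polynomials. The second is to use unequal numbers of products with $A$ and $B$ when the interval lengths differ greatly, as is done for shifted solves in [4].
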